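\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rema}{Remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{\bf Simultaneous diagonalization via congruence of Hermitian matrices:
a proof by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Le and Nguyen for finitely
many Hermitian or real symmetric matrices $C_1,\dots,C_m$ to be
\emph{simultaneously diagonalizable via $*$-congruence} (SDC). Once their common
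kernel has been removed, the matrices are SDC exactly when some real linear
combination $S$ of them is nonsingular and the matrices $S^{-1}C_i$ commute and
are each similar to a real diagonal matrix. We complete squares in the single
form $S$, each time at a common eigenvector of the $S^{-1}C_i$, and the same
squares then serve for every $C_i$. The singular cases follow by counting
squares. The proof needs no simultaneous diagonalization via similarity, no
diagonalization of blocks and no spectral theorem. With the spectral theorem for
one matrix added, it also yields the semidefinite criterion of the same authors.
\end{abstract}

\section{Introduction}

\textbf{Notation and preliminaries}.
The field $\F$ is $\R$ or $\C$, and $A^*$ is the conjugate transpose of $A$.
For $\F=\R$, ``Hermitian'' thus means real symmetric. Given Hermitian
$C_1,\dots,C_m\in\F^{n\times n}$, put
\[
\bC(\lambda)=\sum_{i=1}^m\lambda_iC_i\quad(\lambda\in\R^m),\qquad
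K=\bigcap_{i=1}^m\ker C_i,\qquad q=\dim_\F K .
\]
Three terms will be used.
\begin{enumerate}[(i)]
\item The $C_i$ are \emph{$\F$-SDC}, or just \emph{SDC}, if one nonsingular
$P\in\F^{n\times n}$ makes every $P^*C_iP$ diagonal.

\item A matrix $M\in\F^{n\times n}$ is \emph{real-diagonalizable} if it is similar
to a real diagonal matrix. Equivalently, $\F^n$ is the direct sum of the spaces
$\ker(M-\alpha I)$, $\alpha\in\R$. For real $M$ this does not depend on $\F$.

\item A \emph{representation of length $r$} of the $C_i$ is a system of identities
\begin{equation}\label{eq:rep}
C_i=\sum_{k=1}^r d_{ik}\,u_ku_k^*=UD_iU^*,\qquad i=1,\dots,m,
\end{equation}
where $U=[u_1\ \cdots\ u_r]\in\F^{n\times r}$ and $D_i=\diag(d_{i1},\dots,d_{ir})$
is real. It writes all the forms $z^*C_iz$ in terms of the same $r$ squares
$|u_k^*z|^2$.
\end{enumerate}
Taking $U=(P^*)^{-1}$ shows that the $C_i$ are SDC exactly when they have a
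representation with $U$ square and nonsingular.

For a nonzero Hermitian matrix $S=[s_{kl}]$ there is always an $x$ with
$x^*Sx\ne0$. Take $x=e_k$ if $s_{kk}\ne0$. If the diagonal is zero and
$s_{kl}\neq0$, then $x=s_{kl}e_k+e_l$ gives $x^*Sx=2|s_{kl}|^2$.

\medskip\noindent
\textbf{History of the problem}.
The study of two forms goes back to Weierstrass; see \cite{Won} for pairs over
general fields. Hiriart-Urruty \cite{HU} asked for a usable criterion for any
number of forms. Jiang and Li \cite{JL} found one for real families with a
semidefinite linear combination. Criteria without that assumption were obtained
in \cite{BMV} for complex symmetric matrices under $\mathrm T$-congruence, in
\cite{NNLS} for real symmetric matrices, and by Le and Nguyen \cite{LN} for
Hermitian matrices. The shortest proofs we know are those of Wang and Jiang
\cite[Propositions 1 and 2]{WJ} and, for symmetric bilinear forms, of Cabrera
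Casado et al.\ \cite[Lemma 2 and Proposition 2]{CGMM}. Gomes \cite{Gom} recently
gave a coordinate-free proof for real families with a nonsingular member.

Given a nonsingular $S=\bC(\lambda)$, the later proofs and that of \cite{NNLS}
establish sufficiency in three stages.
\begin{enumerate}[(A)]
\item Split the whole space into joint eigenspaces of the $S^{-1}C_i$. This is
the theorem on simultaneous diagonalization via similarity (SDS), which is either
quoted or reproved by recursion on blocks.
\item Show that the forms are block diagonal for this splitting.
\item Diagonalize each block, by a second theorem with its own induction.
\end{enumerate}
The proof in \cite{LN} also starts with (A), and then replaces (B) and (C) by the
simultaneous unitary diagonalization of commuting Hermitian matrices.

\medskip\noindent
\textbf{Contribution of the paper}.
The criteria below are those of \cite{LN}. What we contribute is their proof.
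\begin{enumerate}[$\bullet$]
\item Stages (A)--(C) are replaced by one induction on the rank of $S$
(Lemma~\ref{lem:square}). Each step finds one common eigenvector and subtracts
one square. The space and the matrices $S^{-1}C_i$ stay fixed, so nothing is
restricted to a subspace and no blocks have to be reassembled.

\item One count of squares (Lemma~\ref{lem:count}) handles both the identically
singular pencils and the common kernel. The two lemmas prove the main theorem
\cite[Theorem 4]{LN} in full, over both fields, using only elementary facts on
rank and eigenspaces.

\item The other two characterizations \cite[Theorems 3 and 7]{LN} follow with the
help of the spectral theorem for a single matrix.
\end{enumerate}
The comparison here is between complete proofs. If the theorems behind (A) and
(C) are granted, stage (B) alone is already short. Both theorems are, however,
consequences of the criterion (Remark~\ref{rem:contains}), so a complete proof
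has to do their work. Lemma~\ref{lem:square} does it in one argument, which is
the usual proof of (C) with a more careful choice of pivot.

The ingredients are classical. Subtracting a square is Lagrange's reduction,
written as Wedderburn's rank-one formula \cite{CFG}. The two facts on eigenvectors
used to choose the pivot are standard and occur, for instance, in \cite{Gom}.
Deducing independence from a count of squares is the idea of Cochran's theorem
\cite{Coc}, and the description of SDC by the number of linear forms is noted in
\cite[Example 3]{WJ}. That a generic combination of SDC matrices has kernel $K$ is
also known; see \cite[Lemma 2]{HK}. We have not found the choice of pivot and the
induction of Lemma~\ref{lem:square} in earlier proofs of the criterion.

\medskip\noindent
\textbf{Organization of the paper}.
Section~\ref{sec:main} contains the two lemmas and the main theorem, followed by
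an algorithm and an example. Section~\ref{sec:sdp} derives the semidefinite
criterion, and Section~\ref{sec:end} concludes.

\section{The Hermitian SDC problem and sums of squares}\label{sec:main}

\subsection{Counting squares}

\begin{lemm}\label{lem:count}
Hermitian matrices $C_1,\dots,C_m\in\F^{n\times n}$ are SDC if and only if they
have a representation of length at most $n-q$. In that case
$\ker\bC(\lambda)=K$ for some $\lambda\in\R^m$.
\end{lemm}

\begin{proof}
Every representation \eqref{eq:rep} has $\ker U^*\subseteq K$, so
$\rk U\ge n-q$. If $r\le n-q$, the columns of $U$ are therefore independent.
Completing them to a basis and padding the $D_i$ with zeros shows that the $C_i$
are SDC.

Conversely, take \eqref{eq:rep} with $U$ nonsingular, and delete each $u_k$ with
$d_{1k}=\dots=d_{mk}=0$. The remaining $r$ columns are independent, and none of
the $r$ polynomials $\sum_i d_{ik}t^{i-1}$ is zero. Choose a real $t$ that is a
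root of none of them, and let $\lambda=(1,t,\dots,t^{m-1})$. Then
$D=\sum_i\lambda_iD_i$ is nonsingular, so
\[
K\subseteq\ker\bC(\lambda)=\ker(UDU^*)=\ker U^*\subseteq K .
\]
Hence $\ker\bC(\lambda)=K$ and $r=n-q$.
\end{proof}

\subsection{Completing squares}

In the next lemma $S$ may be singular, which is what lets the induction run in a
fixed space.

\begin{lemm}\label{lem:square}
Let $M_1,\dots,M_m\in\F^{n\times n}$ be commuting and real-diagonalizable, and let
$S\in\F^{n\times n}$. If $S,SM_1,\dots,SM_m$ are Hermitian, then they have a
representation of length at most $\rk S$.
\end{lemm}

\begin{proof}
We use induction on $\rk S$, the case $S=0$ being trivial. Note that
$SM_i=M_i^*S$.

\smallskip\noindent
\emph{The pivot.} Choose $x$ with $x^*Sx\ne0$. For $j=1,\dots,m$ in turn, write
$x=\sum_\alpha x_\alpha$ with $M_jx_\alpha=\alpha x_\alpha$ and distinct real
$\alpha$. Since
\[
\alpha\,x_\beta^*Sx_\alpha=x_\beta^*SM_jx_\alpha=x_\beta^*M_j^*Sx_\alpha
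=\beta\,x_\beta^*Sx_\alpha ,
\]
we have $x^*Sx=\sum_\alpha x_\alpha^*Sx_\alpha$. Replace $x$ by an $x_\alpha$ with
$x_\alpha^*Sx_\alpha\ne0$. Any equation $M_ix=a_ix$ already achieved passes to
$x_\alpha$, because $M_i$ preserves the eigenspaces of $M_j$ and their sum is
direct. At the end, $x^*Sx\ne0$ and $M_ix=a_ix$ with $a_i\in\R$ for all $i$.

\smallskip\noindent
\emph{The square.} Put $u=Sx$, $\sigma=1/(x^*Sx)\in\R$ and $S'=S-\sigma uu^*$.
Since $u^*M_i=x^*M_i^*S=a_iu^*$,
\begin{equation}\label{eq:step}
S=S'+\sigma\,uu^*,\qquad SM_i=S'M_i+\sigma a_i\,uu^* .
\end{equation}
Thus $S'$ and all $S'M_i$ are Hermitian. Moreover $S'$ annihilates both $\ker S$
and $x\notin\ker S$, so $\rk S'<\rk S$. Apply the induction hypothesis to $S'$,
and add the one square in \eqref{eq:step}.
\end{proof}

\subsection{The equivalent condition}

\begin{theo}[{\cite[Theorem 4]{LN}}]\label{theo:main}
Let $C_1,\dots,C_m\in\F^{n\times n}$ be Hermitian and not all zero.
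\begin{enumerate}[\rm 1)]
\item Suppose $q=0$.
\begin{enumerate}[\rm (a)]
\item If $\bC(\lambda)$ is singular for every $\lambda\in\R^m$, the $C_i$ are not
$\F$-SDC.
\item If $\lambda\in\R^m$ and $S=\bC(\lambda)$ is nonsingular, the $C_i$ are
$\F$-SDC if and only if $S^{-1}C_1,\dots,S^{-1}C_m$ commute and are
real-diagonalizable.
\end{enumerate}
\item Suppose $q>0$. Let $P\in\F^{n\times n}$ be any nonsingular matrix whose first
$q$ columns span $K$. Then $P^*C_iP=\diag(0_q,\hat C_i)$ with $\hat C_i$ Hermitian
and $\bigcap_i\ker\hat C_i=0$. The $C_i$ are $\F$-SDC if and only if the
$\hat C_i$ are.
\end{enumerate}
\end{theo}

\begin{proof}
1) Part (a) follows from the last assertion of Lemma~\ref{lem:count}. For (b), put
$M_i=S^{-1}C_i$. If $P$ is nonsingular and every $P^*C_iP$ is diagonal, then every
\[
P^{-1}M_iP=(P^*SP)^{-1}(P^*C_iP)
\]
is real and diagonal, which proves necessity. Conversely, Lemma~\ref{lem:square}
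gives the matrices $C_i=SM_i$ a representation of length at most $n$. They are
then SDC by Lemma~\ref{lem:count}.

2) The matrix $P^*C_iP$ is Hermitian and its first $q$ columns vanish, so it has
the stated form. The common kernel $P^{-1}K$ of these matrices has dimension $q$,
so that of the $\hat C_i$ is zero. Let $W$ and $Z$ consist of the last $n-q$
columns of $P$ and of $(P^*)^{-1}$, respectively. Then $\hat C_i=W^*C_iW$ and
$C_i=Z\hat C_iZ^*$, so a representation of either family gives one of the other,
of the same length. By Lemma~\ref{lem:count}, each family is SDC exactly when it
has a representation of length at most $n-q$.
\end{proof}

\begin{rema}\label{rem:contains}
The case $m=1$ says that one Hermitian matrix is congruent to a diagonal matrix,
which is the theorem behind (C). To recover the one behind (A), let
$A_1,\dots,A_m\in\F^{n\times n}$ be commuting and real-diagonalizable, and put
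\[
C_0=\begin{bmatrix}0&I\\ I&0\end{bmatrix},\qquad
C_i=\begin{bmatrix}0&A_i^*\\ A_i&0\end{bmatrix},\qquad\text{so that}\quad
C_0^{-1}C_i=\diag(A_i,A_i^*).
\]
By part 1(b), some $P$ diagonalizes $C_0,\dots,C_m$ via $*$-congruence, and hence
the $C_0^{-1}C_i$ via similarity. The upper halves of the columns of $P$ span
$\F^n$, and each is zero or a common eigenvector of the $A_i$. Thus the $A_i$ are
SDS. \hfill$\diamond$
\end{rema}

\subsection{An algorithm and an example}

The proofs give the following procedure in exact arithmetic, provided that
eigenspaces can be computed. By part 2 of Theorem~\ref{theo:main} we may assume
$q=0$. Step 1 is valid because, for an SDC family, the $n$ polynomials in the
proof of Lemma~\ref{lem:count} have at most $n(m-1)$ roots altogether.

\begin{algo}\label{alg} Solving the SDC problem by completing squares.

\smallskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
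\textsc{Input}: Hermitian $C_1,\dots,C_m\in\F^{n\times n}$ with $q=0$.\\
\textsc{Output}: A nonsingular $P$ with all $P^*C_iP$ diagonal, or ``not SDC''.
\begin{enumerate}[\it Step 1:]
\item Find $t\in\{0,1,\dots,n(m-1)\}$ with $S=\bC(1,t,\dots,t^{m-1})$ nonsingular.
If there is none, return ``not SDC''.
\item Put $M_i=S^{-1}C_i$. Unless these commute and are real-diagonalizable,
return ``not SDC''.
\item While $S\ne0$: find a pivot $x$ as in Lemma~\ref{lem:square}, record $u=Sx$,
and replace $S$ by $S-uu^*/(x^*u)$. The $M_i$ are not updated.
\item With the recorded vectors as the columns of $U$, return $P=(U^*)^{-1}$.
\end{enumerate}
\end{minipage}}
\end{algo}

\begin{exam}
Take
\[
S=C_1=\begin{bmatrix}0&1&0\\1&0&1\\0&1&1\end{bmatrix},\quad
C_2=\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix},\quad\text{so that}\quad
M_2=\begin{bmatrix}0&0&0\\0&0&0\\0&1&1\end{bmatrix}
\]
is idempotent and $M_1=I$. The common eigenvector $e_1$ cannot be the first pivot,
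as $e_1^*Se_1=0$. Start instead from $x=(1,1,0)^T$, for which $x^*Sx=2$. Its
components in the eigenspaces of $M_2$ are $(1,1,-1)^T$ and $e_3$, and the form
takes the value $1$ on each. Pivoting at $(1,1,-1)^T$, then at $e_1$, then at $e_3$
gives
\[
u_1=(1,0,0)^T,\qquad u_2=(-1,1,0)^T,\qquad u_3=(0,1,1)^T,
\]
with $C_1=u_1u_1^*-u_2u_2^*+u_3u_3^*$ and $C_2=u_3u_3^*$. Hence
\[
P=\begin{bmatrix}1&0&0\\1&1&0\\-1&-1&1\end{bmatrix}
\]
satisfies $P^*C_1P=\diag(1,-1,1)$ and $P^*C_2P=\diag(0,0,1)$. \hfill$\diamond$
\end{exam}

\section{The semidefinite condition}\label{sec:sdp}

In this section we use the spectral theorem \cite{HJ}: a Hermitian matrix in
$\F^{n\times n}$ equals $V\Lambda V^*$ with $V\in\F^{n\times n}$ unitary and
$\Lambda$ real diagonal. In particular it is real-diagonalizable, and if it is
positive definite it has a positive definite square root in $\F^{n\times n}$.

\begin{coro}[{\cite[Theorem 3]{LN}}]\label{coro:comm}
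For Hermitian $C_1,\dots,C_m\in\F^{n\times n}$, the family $I,C_1,\dots,C_m$ is
$\F$-SDC if and only if the $C_i$ commute. The diagonalizing matrix can then be
chosen unitary.
\end{coro}

\begin{proof}
Apply part 1(b) of Theorem~\ref{theo:main} with $S=I$. For a diagonalizing $P$ the
matrix $P^*P$ is diagonal, so normalizing the columns makes $P$ unitary.
\end{proof}

\begin{theo}[{\cite[Theorem 7]{LN}}]\label{theo:sdp}
For Hermitian $C_1,\dots,C_m\in\F^{n\times n}$, the statements below are
equivalent.
\begin{enumerate}[\rm (i)]
\item The $C_i$ are $\F$-SDC.
\item The $P^*C_iP$ commute for some nonsingular $P\in\F^{n\times n}$.
\item The $QC_iQ$ commute for some positive definite $Q\in\F^{n\times n}$.
\item Some positive definite $X\in\F^{n\times n}$ satisfies $C_iXC_j=C_jXC_i$ for
all $1\le i<j\le m$.
\end{enumerate}
If the $C_i$ are real, these statements hold for $\F=\C$ exactly when they hold
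for $\F=\R$.
\end{theo}

\begin{proof}
Diagonal matrices commute, so (i) implies (ii). Taking $X=PP^*$ shows that (ii)
implies (iv), and taking $Q=X^{1/2}$ shows that (iv) implies (iii).
Corollary~\ref{coro:comm}, applied to the $QC_iQ$, shows that (iii) implies (i).
Finally, if the $C_i$ are real and a complex $X$ satisfies (iv), then so does the
real matrix $X+\overline X$. The converse is immediate.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

When the matrices $S^{-1}C_i$ commute and are real-diagonalizable, Lagrange's
reduction of $S$ can always take its pivot at one of their common eigenvectors.
It then reduces all the $C_i$ at once, and the rest of the criterion is a count of
squares. The resulting algorithm is an exact one. A pivot $x^*Sx$ may be small,
and we make no claim about numerical stability. It would be useful to know whether
some rule for choosing pivots makes the method reliable in floating-point
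arithmetic.

\end{document}
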